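\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Collision-Free Message Passing on Mesh Networks:\\
A Logarithmic Threshold for Graph Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blake showed that a bounded-degree communication graph can be placed on an
$N$-node mesh so that dimension-order routing without waiting puts $O(\log N)$
messages on any node at once. We determine how much a placement can achieve.
Let the arcs of a simple directed graph on $N$ vertices be partitioned, in any
prescribed way, into $k$ steps, in each of which a vertex sends at most one
message and receives at most one. In every fixed dimension $d\ge2$, if $N$ is
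large and $k\le c\ln N$ for a small constant $c$, then one placement makes all
the steps collision-free: no two messages of a step use the same directed link
at the same time. If $q=k/\ln N$ tends to infinity and $k$ is at most a small
power of $N$, the best link load for the worst such input is
$(1+o(1))\ln q/\ln\ln q$. Bounded conflicts can be guaranteed exactly when
$k=O(\log N)$. No protocol whose routes and timing depend only on source and
destination, and which finishes in $O(N^{1/d})$ time, has a threshold of larger
order. For graphs of bounded degree, Blake's $O(\log N)$ conflict bound becomes
$O(1)$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{mesh} network can carry out a message-passing algorithm with
a very simple rule. Every message corrects its coordinates one at a time, in a
fixed order, and never waits. Blake \cite{blake} uses this rule to build LDPC
decoders whose energy is optimal up to polylogarithmic factors. The rule allows
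many messages to arrive at one node together, and both the memory of a node and
the duration of a hop must accommodate the largest such \emph{conflict}. The
designer controls conflicts by choosing where each vertex of the communication
graph is placed.

The central tool of \cite{blake} is the Graph Placement Lemma. For a graph with
$N$ vertices and constant maximum degree $d_{\max}$, it shows that a random
placement has conflicts of size at most $2\log N+3d_{\max}$ in two dimensions,
and $4\log N+3d_{\max}$ in three. That paper also notes that an algorithm may
use a different graph in each communication step, and it leaves open how to
route graphs whose degree grows with $N$.

We ask what the \emph{best} placement achieves. Suppose that the arcs of the
graph are partitioned into $k$ steps, each with in-degrees and out-degrees at
most one. The partition is given to us, one placement must serve every step,
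and the mesh has no spare nodes. We want at most $\kappa$ messages of a step on
any directed link at any time. For $1\le\kappa\le c\ln N/\ln\ln N$, we show that
the largest number of steps for which this is always possible lies between
\[
\lfloor(c\kappa)^{\kappa}\ln N\rfloor\qquad\text{and}\qquad
(C\kappa)^{\kappa}\ln N,
\]
where $c$ and $C$ are positive constants.

The case $\kappa=1$ says that placement alone removes every link collision from
$c\ln N$ unrelated communication patterns at once. The factor $\ln N$ has a
counting explanation. Avoiding collisions in one random step is an event of
probability $e^{-\Omega(N)}$, and there are only $e^{O(N\ln N)}$ placements to
try. This leads to our lower bound. Most of the work goes into showing that the
order of this counting bound is attained for \emph{every} graph and every
partition.

The threshold is not peculiar to dimension-order routing. We prove a lower
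bound of the same order for every protocol that fixes a route and a timetable
for each source and destination, and that finishes in time proportional to the
diameter of the mesh.

\textbf{Note:} The dimension $d\ge2$ is fixed, and constants may depend on it.
The number $N$ is always sufficiently large. An event is \emph{negligible} if
its probability is $N^{-\omega(1)}$, uniformly in the objects under
consideration. A union of polynomially many negligible events is negligible.

\section{Paper outline}

Section \ref{sec:prior} reviews earlier work. Section \ref{sec:model} defines
schedules and protocols, and Section \ref{sec:main} states the two main
theorems. Section \ref{sec:tracks} turns the placement problem into a packing
problem. Section \ref{sec:technical} proves our main technical result, the
Weighted Placement Lemma, which places almost all the vertices. Section
\ref{sec:finish} places the rest. Section \ref{sec:lower} proves the lower
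bounds, and Section \ref{sec:scaling} derives the resulting scaling rules.

\section{Prior work}\label{sec:prior}

The closest work is \cite{blake}, whose two-dimensional case comes from the
thesis \cite{thesis}. We use its observation that the messages which can meet
at a given place and time have small sets of possible sources and destinations.

Most work on packet routing treats the locations of sources and destinations as
given. Borodin and Hopcroft \cite{bh} showed that oblivious routing then has
permutations with polynomially large congestion. A single bad permutation gives
no lower bound for us, since the placement is chosen afterwards. Leighton
\cite{leighton} showed that greedy routing to random destinations on a square
mesh needs only constant queues, when messages wait in response to traffic.
Leighton, Maggs and Rao \cite{lmr} remove collisions by choosing waiting times
for the instance at hand (see also \cite{rothvoss}). Direct routing
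\cite{direct} does so by choosing injection times. Grid embeddings such as
those of \cite{matsubayashi} choose both placement and paths, and bound the
total use of a link. Our upper bound has no freedom in the paths or the timing.

Combinatorially, our problem resembles finding a rainbow copy of a spanning
graph in an edge-coloured complete graph. B\"ottcher, Kohayakawa and Procacci
\cite{bkp} do this with the local lemma when colour classes are small. Ehard,
Glock and Joos \cite{egj} allow almost optimally bounded colourings for graphs
of bounded degree. We need degrees that grow with $N$, with a constant fraction
of the colours in use in each step.

Several ideas in our proof are borrowed. Random greedy methods for hypergraphs
with growing edge size appear in Alon, Bollob\'as, Kim and Vu \cite{abkv}.
Dividing the weight of an option by its survival probability, so as to obtain a
martingale, is used in Johansson's colouring method (see \cite{mr}). Our
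sequential version, analysed with Freedman's inequality, follows the approach
of Blikstad, Svensson, Vintan and Wajc \cite{bsvw} to online edge colouring.
Completing an almost spanning embedding by local exchanges is a standard form
of absorption.

\section{The Mesh Network and Its Protocols}\label{sec:model}

\subsection{Schedules and placements}

The mesh has node set $[n]^{d}=\{1,\ldots,n\}^{d}$, and $N=n^{d}$. Adjacent
nodes are joined by one directed link in each direction. We say \emph{node} for
a point of the mesh and \emph{vertex} for a point of the communication graph.

\begin{defn}
A \emph{schedule} with $k$ steps consists of $N$ vertices and pairwise disjoint
sets $E_{1},\ldots,E_{k}$ of arcs, that is, of ordered pairs of distinct
vertices. In each $E_{i}$, every vertex has in-degree and out-degree at most
one. A \emph{placement} is a bijection $\pi$ from the vertices to the nodes.
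\end{defn}

Steps may be empty, and $(u,w)$ and $(w,u)$ are different arcs. Placements are
called orientations in \cite{blake}. The steps are executed separately. In step
$i$, each arc $(u,w)\in E_{i}$ creates a message at $\pi(u)$ at time $0$,
addressed to $\pi(w)$. Time is measured in hops.

\subsection{Protocols and conflicts}

\begin{defn}
In the \emph{dimension-order protocol}, a message crosses one link per unit of
time until it arrives. It first corrects coordinate $1$, then coordinate $2$,
and so on. The part of its route that corrects coordinate $j$ is its $j$th
\emph{leg}.
\end{defn}

For $d=2$ and $d=3$ these are the up-down left-right protocol and the up-down
left-right back-forth protocol of \cite{blake}.

\begin{defn}
An \emph{oblivious protocol} of duration $D$ gives each ordered pair $(x,y)$ of
distinct nodes a sequence of nodes $X_{0}(x,y)=x,\ldots,X_{D}(x,y)=y$, in which
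consecutive terms are equal or adjacent. A message from $x$ to $y$ is at
$X_{t}(x,y)$ at time $t$, whatever the other messages do.
\end{defn}

\begin{defn}
The \emph{link load} of a placement is the largest number of messages of one
step that cross the same directed link at the same time. Its \emph{conflict
size} is the largest number of messages of one step that are at the same node
at the same time, including waiting and delivered messages.
\end{defn}

Under the dimension-order protocol, a placement with link load $\kappa$ has
conflict size between $\kappa$ and $2d\kappa+1$.

\section{Main Theorem Outline}\label{sec:main}

For each $d\ge2$ there are constants $c,C>0$ for which the next two theorems
hold, for all sufficiently large $N=n^{d}$ and all integers $\kappa$ with
$1\le\kappa\le c\ln N/\ln\ln N$.

\begin{thm}\label{thm:upper}
Every schedule with at most $(c\kappa)^{\kappa}\ln N$ steps has a placement
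whose link load under the dimension-order protocol is at most $\kappa$.
\end{thm}

\begin{thm}\label{thm:lower}
(a) There is a schedule with at most $(C\kappa)^{\kappa}\ln N$ steps for which
every placement has link load greater than $\kappa$ under the dimension-order
protocol.

(b) For each $A\ge1$ there is a constant $C_{A}$ such that the following holds
when $N$ is also large in terms of $A$. For every oblivious protocol of
duration at most $An$, there is a schedule with at most
$(C_{A}\kappa)^{3\kappa}\ln N$ steps for which every placement has conflict
size greater than $\kappa$.
\end{thm}

\textbf{Proof outline:} For Theorem \ref{thm:upper}, we first assign each
vertex at random to a line segment of the mesh, called its cell. After this,
the times and lines that a message may occupy depend only on where its
\emph{source} is put within its cell. We then place most vertices one at a
time, never exceeding the permitted load. Only a polynomially small fraction of
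a cell may be legal for a given vertex, so we reweight the legal choices to
keep their total weight almost constant. Each remaining vertex is inserted by
moving one placed vertex to a vacant node.

For Theorem \ref{thm:lower}, we show that a random step defeats any fixed
placement except with very small probability. We then take a union bound over
all $N!$ placements.

\section{Tracks and Cells}\label{sec:tracks}

In Sections \ref{sec:tracks} to \ref{sec:finish} we fix a schedule with
$1\le k\le(c\kappa)^{\kappa}\ln N$. Put
\[
m=\lfloor n/4\rfloor,\qquad M=m^{1/100},\qquad\gamma=M^{-6},\qquad K=2dk,
\qquad L=2\ln^{2}N.
\]
The bound on $\kappa$ gives $k\le N^{c}\ln N$. We take $c\le1/(200d)$, so that
\begin{equation}\label{eq:small}
K+1\le M\qquad\text{and}\qquad kL+1\le M.
\end{equation}

\subsection{Labels of legs}

On a first leg, the link and the time determine the source. Two messages of one
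step therefore never collide on their first legs.

Let $j\ge2$. A message from $x$ to $y$ begins its $j$th leg at time
$\tau_{j}=\sum_{a<j}|x_{a}-y_{a}|$. If this leg has direction
$\sigma\in\{1,-1\}$, then its $j$th coordinate at time $t$ during the leg is
$x_{j}-\sigma\tau_{j}+\sigma t$. Define the \emph{label}
\[
\ell_{j}^{\sigma}(x,y)=\bigl(j,\ \sigma;\ y_{1},\ldots,y_{j-1};\
x_{j+1},\ldots,x_{d};\ x_{j}-\sigma\tau_{j}\bigr).
\]
A directed link parallel to axis $j$, together with a time, determines this
label. Thus colliding legs have equal labels.

Split $[n]$ into four consecutive intervals of length $m$ or $m+1$, and let
$\rho(a)\in\{1,2,3,4\}$ be the index of the interval containing $a$. For
$j\ge2$, the pair $(x,y)$ \emph{claims} $\ell_{j}^{\sigma}(x,y)$ if
$\sigma(\rho(y_{j})-\rho(x_{j}))\ge0$. We allow $x=y$ here. A pair claims fewer
than $2d$ labels, and these include the labels of all legs after the first that
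its message actually travels. A \emph{cell} is a maximal set of nodes $x$ with
the same $x_{1},\ldots,x_{d-1}$ and the same $\rho(x_{d})$.

\begin{lem}\label{lem:labels}
(i) The labels claimed by $(x,y)$ depend on $y$ only through its cell, and each
of them determines $y_{1}$. If $x\ne x'$ lie in one cell, then $(x,y)$ and
$(x',y)$ claim no common label.

(ii) Each label is claimed by at most $(7/8+o(1))N$ pairs.

(iii) Two distinct labels are both claimed by at most $2N/n$ pairs.
\end{lem}

\begin{IEEEproof}
The first sentence of (i) follows from the definitions. For the second, a label
with $j<d$ records $x_{d}$. A label with $j=d$ records $x_{d}-\sigma\tau_{d}$,
and $\tau_{d}$ is constant as $x$ ranges over a cell.

For (ii), take $\sigma=1$; the other case is symmetric. Given the label,
$x_{1},\ldots,x_{j-1}$ determine $x$. So there are at most $n^{j-1}$ sources,
and each has at most $n^{d-j+1}$ destinations. Also, $x_{2},\ldots,x_{j}$
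determine $|x_{1}-y_{1}|$. Hence at most $2(m+1)n^{j-2}=(1/2+o(1))n^{j-1}$
sources have $\rho(x_{j})=1$. Every other source requires $\rho(y_{j})\ge2$,
and so has at most $(3/4+o(1))n^{d-j+1}$ destinations. The total is at most
$(\frac12+\frac12\cdot\frac34+o(1))N$.

For (iii), a pair claims at most one label with given $j$ and $\sigma$. Labels
with indices $j<j'$ leave at most $n^{j-1}$ sources and $n^{d-j'+1}$
destinations. Labels with equal $j$ and opposite directions determine both
$x_{j}$ and $\tau_{j}$, which leaves at most $2n^{j-2}$ sources and $n^{d-j+1}$
destinations.
\end{IEEEproof}

It is the fact that $7/8<1$ that will make link load one possible.

\subsection{Assigning vertices to cells}

\begin{lem}\label{lem:tail}
Let $a\in\{2,3\}$. Consider at most $N$ ordered $a$-tuples, each consisting of
distinct vertices, with every vertex in at most three tuples. Let $H$ be a set
of at most $\mu N^{a-1}$ ordered $a$-tuples of nodes. Under a uniformly random
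placement, it is negligible that more than $1.01\mu+\ln^{2}N$ of the tuples are
mapped into $H$.
\end{lem}

\begin{IEEEproof}
Each tuple meets at most six others, so the tuples split into seven classes of
pairwise disjoint tuples. Consider a class of size $N'$. Let $Y$ count its
tuples that are mapped into $H$, and put $\mu'=\mu N'/N$ and
$h=\lfloor(\ln^{2}N)/7\rfloor$. Then
\[
\E[Y(Y-1)\cdots(Y-h+1)]\le\frac{(N'|H|)^{h}}{(N-ah)^{ah}}\le(1.001\mu')^{h}.
\]
By Markov's inequality, $P(Y>1.01\mu'+h)\le(1.001/1.01)^{h}$. Sum over the
seven classes.
\end{IEEEproof}

Given a preliminary placement $\pi_{0}$, let $\Gamma(u)$ be the cell containing
$\pi_{0}(u)$. We call $u$ a vertex of that cell. An \emph{option} is a pair
$(u,s)$ with $s\in\Gamma(u)$. A \emph{track} is a pair $(i,\ell)$ of a step and
a label. The tracks of an option are
\[
T(u,s)=\{(i,\ell):\ (s,\pi_{0}(w))\text{ claims }\ell\text{ for an arc }
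(u,w)\in E_{i}\}.
\]
Thus $|T(u,s)|\le K$. By Lemma \ref{lem:labels}(i), Theorem \ref{thm:upper}
follows if we find a placement $\pi$ such that
\begin{equation}\label{eq:goal}
\pi(u)\in\Gamma(u)\text{ for all }u,\text{ and each track is in at most }
\kappa\text{ of the sets }T(u,\pi(u)).
\end{equation}

Two vertices of a cell are \emph{related} if they are equal, or if an option of
one shares a track with an option of the other.

\begin{lem}\label{lem:cells}
We can choose $\pi_{0}$, and divide the vertices into \emph{early} and
\emph{late} ones, so that the following hold.
\begin{enumerate}
\item[(A1)] Different options of one vertex have no common track.
\item[(A2)] Each track belongs to at most $0.89m$ options.
\item[(A3)] Two distinct tracks belong together to at most $L$ options.
\item[(A4)] Each track belongs to at most $L$ options from any one cell. Each
vertex is related to at most $M$ vertices.
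\item[(A5)] Each cell has between $0.9\gamma m$ and $1.1\gamma m$ late
vertices. Each track belongs to at most $2\gamma m$ options of late vertices.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Property (A1) always holds, by Lemma \ref{lem:labels}(i). Choose $\pi_{0}$
uniformly at random. We apply Lemma \ref{lem:tail} polynomially many times.

For a label $\ell$, let $H_{\ell}$ be the set of pairs $(x,y)$ such that
$(s,y)$ claims $\ell$ for some $s$ in the cell of $x$. Then
$|H_{\ell}|\le(m+1)(7/8+o(1))N$. The options containing $(i,\ell)$ correspond
to the arcs of $E_{i}$ mapped into $H_{\ell}$. This gives (A2), since
$1.01\cdot7/8<0.89$.

For two tracks of the same step, the same argument with Lemma
\ref{lem:labels}(iii) uses a set of at most $(m+1)2N/n\le N$ pairs. For tracks
$(i,\ell)$ and $(i',\ell')$ with $i\ne i'$, consider the triples $(u,w,w')$
with $(u,w)\in E_{i}$ and $(u,w')\in E_{i'}$. The steps are disjoint, so
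$w\ne w'$. Each vertex is in at most three triples. If an option of $u$
contains both tracks, then $(u,w)$ is mapped into $H_{\ell}$, and the first
coordinate of $\pi_{0}(w')$ is the one that $\ell'$ determines. This allows at
most $|H_{\ell}|N/n\le N^{2}$ triples of nodes. In both cases we may take
$\mu=1$, which gives (A3).

Now fix a cell, a step $i$, and a value $a\in[n]$. At most $(m+1)N/n\le N$
pairs $(x,y)$ have $x$ in the cell and $y_{1}=a$. So at most $L$ arcs of
$E_{i}$ are mapped to such pairs. Since a track determines $i$ and $y_{1}$,
this gives the first part of (A4). It also shows that a vertex is related to at
most $kL+1\le M$ vertices.

Finally, fix such a $\pi_{0}$ and make each vertex late independently with
probability $\gamma$. The options containing a given track belong to distinct
vertices, and $\gamma m=m^{0.94}$. Chernoff's bound gives (A5).
\end{IEEEproof}

\section{The Main Technical Result: The Weighted Placement Lemma}
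\label{sec:technical}

\subsection{Lemma statement}

Fix the choices of Lemma \ref{lem:cells}. Placing $u$ at $s$ \emph{uses} each
track of $T(u,s)$ once. A track is \emph{full} when it has been used $\kappa$
times.

\begin{lem}[Weighted Placement Lemma]\label{lem:weighted}
If $c$ is small enough, the early vertices $w$ can be put on distinct nodes
$\pi(w)\in\Gamma(w)$ so that the following hold.
\begin{enumerate}
\item[(B1)] No track is used more than $\kappa$ times.
\item[(B2)] Each track belongs to at most $2\gamma m$ options $(u,s)$ in which
$s$ is vacant.
\item[(B3)] Let $u$ be late and let $s\in\Gamma(u)$ be vacant. There are at
least $m/(5M^{4})$ early vertices $w$ of this cell, unrelated to $u$, such that
$T(u,\pi(w))\cup T(w,s)$ contains no full track.
\end{enumerate}
\end{lem}

The proof occupies the rest of this section. Besides Azuma's inequality, it
uses two standard bounds. The first is Freedman's inequality \cite{freedman}.
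Suppose that a martingale starts at $0$, has increments of absolute value at
most $B$, and has total conditional variance at most $v$. Then the probability
that its absolute value ever reaches $x$ is at most $2\exp(-x^{2}/(2v+2Bx))$.

The second concerns a sum $Y$ of successively revealed indicators whose
conditional probabilities always sum to at most $\mu$. For $y\ge\mu$,
\begin{equation}\label{eq:chernoff}
P(Y\ge y)\le(e\mu/y)^{y}.
\end{equation}
This follows from $\E[\lambda^{Y}]\le e^{(\lambda-1)\mu}$ with $\lambda=y/\mu$.

\subsection{The random process}

A \emph{resource} is a track or a node. A node is full when it is occupied.
Write $R(u,s)=T(u,s)\cup\{s\}$. By (A1)--(A4), a resource belongs to at most
$m+1$ options, and to at most one option of each vertex. Two distinct resources
belong together to at most $L$ options.

Place the early vertices in a fixed order, one per \emph{turn}. Let $t_{u}$ be
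the turn of $u$. In this section, time $t$ is the moment after $t$ turns. Each
resource $r$ carries a number $z_{r}(t)$, with $z_{r}(0)=1$. For a set $F$ of
resources, define its \emph{weight}
\[
Q_{F}(t)=\begin{cases}
0&\text{if some }r\in F\text{ is full at time }t,\\
\prod_{r\in F}z_{r}(t)^{-1}&\text{otherwise.}
\end{cases}
\]
At turn $t=t_{u}$, put $u$ on the node $s\in\Gamma(u)$ with probability
\[
\frac{Q_{R(u,s)}(t-1)}{S_{t}},\qquad\text{where}\quad
S_{t}=\sum_{s'\in\Gamma(u)}Q_{R(u,s')}(t-1).
\]
Let $p_{t}(r)$ be the probability, given the past, that $r$ becomes full in
this turn. Whatever the outcome, set
\[
z_{r}(t)=z_{r}(t-1)(1-p_{t}(r)).
\]
The process never uses a full resource, so (B1) holds automatically. Every
nonzero weight is at least $1$.

\subsection{Test families and the stopping rule}

We monitor five types of families of resource sets. Sets are counted with
multiplicity. Each set $F$ has a fixed interval of times $[t_{F},t_{F}']$,
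which is the whole process unless stated otherwise.
\begin{enumerate}
\item[(F1)] For each early $u$: the sets $R(u,s)$ with $s\in\Gamma(u)$.
\item[(F2)] For each resource $r$: the sets $R(u,s)\setminus\{r\}$, where $u$
is early and $r\in R(u,s)$. The interval of such a set is $[0,t_{u}-1]$.
\item[(F3)] For each track $r$: the sets $\{s\}$, one for each option $(u,s)$
containing $r$.
\item[(F4)] For each early $w$ and late $u$ that are unrelated vertices of one
cell: the sets $R(w,s)\cup T(u,s)$ with $s\in\Gamma(u)$.
\item[(F5)] For each late $u$ and each $s\in\Gamma(u)$: the sets
$T(u,\pi(w))\cup T(w,s)$, where $w$ is an early vertex of the cell unrelated to
$u$. The interval of such a set runs from $t_{w}$ to the end.
\end{enumerate}
There are polynomially many families. Each has at most $m+1$ sets, and each set
$F$ is known at time $t_{F}$. By \eqref{eq:small} and (A1)--(A4), each set has
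at most $2M$ elements, and each resource is in at most $L+1\le M$ sets of any
one family.

The \emph{deviation} of a family at time $t$ is
\[
\sum_{F:\ t_{F}\le t}\bigl(Q_{F}(\min\{t,t_{F}'\})-Q_{F}(t_{F})\bigr).
\]
Put $b=\lfloor\log_{10}M\rfloor$. A time is \emph{good} if both of the
following hold.
\begin{enumerate}
\item[(G1)] Every deviation has absolute value at most $m^{2/3}$.
\item[(G2)] No set $T(u,s)$ contains more than $b$ tracks that have been used
at least $\kappa-1$ times.
\end{enumerate}
We stop the process at the first time that is not good. All sums over turns
below refer to turns that are actually taken.

\subsection{Bounding the weights}

Suppose that turn $t$ is taken. By (G1) for type (F1),
\begin{equation}\label{eq:S}
m-m^{2/3}\le S_{t}\le m+1+m^{2/3}.
\end{equation}
Let $t=t_{u}$, and let $r\in R(u,s)$ be a resource that is not full. The
conditional probability of using $r$ in this turn is
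\begin{equation}\label{eq:use}
\frac{Q_{R(u,s)\setminus\{r\}}(t-1)}{z_{r}(t-1)S_{t}}.
\end{equation}
A resource can become full only by being used, so
\begin{equation}\label{eq:drop}
z_{r}(t-1)-z_{r}(t)\le Q_{R(u,s)\setminus\{r\}}(t-1)/S_{t},
\end{equation}
with equality if $r$ is a node. All other resources keep their value of $z$.

Let $n_{r}$ be the number of options of early vertices that contain $r$. The
numerators in \eqref{eq:drop} are the final weights of the sets in the family
(F2) of $r$. Hence the right sides of \eqref{eq:drop} sum to at most
\[
\frac{n_{r}+m^{2/3}}{m-m^{2/3}}.
\]
For a track this is at most $0.9$, by (A2). For a node it is at most
$1-\gamma/2$, by (A5) and because $m^{-1/3}=o(\gamma)$. Therefore, throughout
the process,
\begin{equation}\label{eq:z}
z_{r}\ge1/10\ \text{ for tracks }r,\qquad z_{s}\ge\gamma/2\ \text{ for nodes }s.
\end{equation}
Together with \eqref{eq:use}, this also gives, for every track $r$,
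\begin{equation}\label{eq:hazard}
\sum_{t}P(r\text{ is used in turn }t\mid\text{the past})\le10.
\end{equation}

A track has $z_{r}=1$ until it has been used $\kappa-1$ times. At a good time,
(G2) and \eqref{eq:z} therefore show that every subset of any $T(u,s)$ has
weight at most $10^{b}\le M$. Each monitored set lies within the tracks of two
options together with one node, so it has weight at most
$2M^{2}/\gamma=2M^{8}$. Finally, each option is chosen with conditional
probability at most
\[
\eta=\frac{4M^{7}}{m}.
\]

\subsection{The deviations remain small}

We show that stopping because of (G1) is negligible. Fix a family and a turn
$t$. Consider a set $F$ of the family with $t_{F}<t\le t_{F}'$. Let $I$
indicate that some resource of $F$ becomes full in this turn. Put
$a=\sum_{r\in F}p_{t}(r)\le2M\eta$. Let $g$ be the sum, over pairs of resources
of $F$, of the conditional probability that both become full in this turn.
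Writing $\E_{t}$ for expectation given the past, we have
\[
a-g\le\E_{t}I\le a,\qquad
\theta:=\prod_{r\in F}(1-p_{t}(r))^{-1}=1+a+O(a^{2})\le2.
\]
Since $Q_{F}(t)=Q_{F}(t-1)\,\theta\,(1-I)$,
\begin{equation}\label{eq:increment}
Q_{F}(t)-Q_{F}(t-1)=Q_{F}(t-1)\,\theta\,(\E_{t}I-I)+O\bigl(M^{8}(a^{2}+g)\bigr).
\end{equation}
A resource is in at most $m+1$ options, and a pair of resources is in at most
$L$. So for each $F$,
\[
\sum_{t}a\le2M(m+1)\eta=O(M^{8}),\qquad\sum_{t}a^{2}=O(M^{16}/m),\qquad
\sum_{t}g\le(2M)^{2}L\eta=O(M^{10}/m).
\]
The error terms in \eqref{eq:increment}, summed over all sets and all turns,
are thus $O(M^{24})=o(m^{2/3})$.

The rest of the deviation is the martingale $\sum_{t}(\E_{t}\xi_{t}-\xi_{t})$,
where $\xi_{t}$ is the sum of $Q_{F}(t-1)\,\theta I$ over the sets considered
in turn $t$. The chosen option has at most $M$ resources, each in at most $M$
sets. Hence $0\le\xi_{t}\le4M^{10}$. Also
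$\sum_{t}\E_{t}\xi_{t}=O(mM^{16})$, so the total conditional variance is
$O(mM^{26})=O(m^{1.26})$. By Freedman's inequality, the martingale reaches
$m^{2/3}/2$ in absolute value with probability at most
$\exp(-\Omega(m^{0.07}))$. This is negligible.

\subsection{Few tracks of an option are nearly full}

We next show that stopping because of (G2) has probability $o(1)$. There is a
constant $\beta=\beta(d)>0$ with $b\ge\beta\ln N$. If $\kappa\le8d+20$, then
for small enough $c$ we have $K\le2d(c\kappa)^{\kappa}\ln N\le b$, and (G2)
cannot fail. So assume $\kappa>8d+20$, and put $h=\kappa-4d-1$. Then
$h\ge\kappa/2\ge10$.

Fix a set $T=T(u,s)$. By (A3), at most $K^{2}L\le M^{3}$ options contain two or
more tracks of $T$. The probability that at least $4d$ of these are chosen is
at most
\[
(M^{3}\eta)^{4d}=(4m^{-0.9})^{4d}\le N^{-3}.
\]
Suppose that fewer are chosen, and that (G2) fails for $T$. Then there is a set
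$T'\subseteq T$ of $b$ tracks, each used at least $h$ times by options that
contain no other track of $T$. So at least $bh$ turns use a track of $T'$. For
a fixed $T'$, this has probability at most $(10e/h)^{bh}$, by
\eqref{eq:chernoff} and \eqref{eq:hazard}. A union bound over $T'$ gives
\[
\left[\frac{eK}{b}\left(\frac{10e}{h}\right)^{h}\right]^{b}
\le\left[\frac{2de}{\beta}\,(20ec)^{\kappa}\kappa^{4d+1}\right]^{b}.
\]
Choose $c$ so small that the last bracket is at most $e^{-3/\beta}$ for every
$\kappa\ge1$. The bound is then at most $N^{-3}$. There are at most $N^{2}$
options, so the claim follows.

Thus, with probability $1-o(1)$, every time is good and all early vertices are
placed.

\subsection{Vacant nodes and available exchanges}

Suppose that every time is good, and let $s$ be a node that is vacant at the
end. Equality held in \eqref{eq:drop} for $s$ at every turn of a vertex of its
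cell. By (G1) for type (F2), \eqref{eq:S} and (A5), its final value satisfies
\[
z_{s}\le1-\frac{n_{s}-m^{2/3}}{m+1+m^{2/3}}\le2\gamma.
\]
So each vacant node has weight at least $1/(2\gamma)$. A family of type (F3)
has final total weight at most $0.89m+m^{2/3}\le m$. This proves (B2).

For (B3), fix a late vertex $u$ and a node $s\in\Gamma(u)$. Let $W$ be the set
of early vertices of this cell that are unrelated to $u$. Call $w\in W$
\emph{ready} if $T(w,s)$ has no full track at time $t_{w}-1$. The family (F2)
of the node $s$ has final total weight at least $0.9m$, and each of its sets
has weight at most $M$. Hence at least $0.9m/M-M\ge m/(2M)$ vertices are ready.

Call a ready vertex $w$ \emph{successful} if $T(u,\pi(w))$ also has no full
track at time $t_{w}-1$. Since $u$ and $w$ are unrelated, $R(w,s')$ and
$T(u,s')$ are disjoint, and their weights multiply. The conditional probability
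of success for a ready vertex is therefore at least
\[
\frac{1}{MS_{t_{w}}}\sum_{s'\in\Gamma(u)}Q_{R(w,s')\cup T(u,s')}(t_{w}-1)
\ge\frac{1}{2M},
\]
by (G1) for type (F4). Apply Azuma's inequality, in the stopped process, to the
at most $m+1$ turns of vertices in $W$. It is negligible that the number of
successes is more than $m^{2/3}$ below the sum of their conditional
probabilities. We may therefore fix an outcome in which every time is good and,
for every $u$ and $s$, at least $m/(4M^{2})-m^{2/3}$ vertices are successful.

Now let $s$ be vacant at the end, and write $F_{w}=T(u,\pi(w))\cup T(w,s)$.
Placing $w$ uses no track of $F_{w}$. This follows from (A1), because
$\pi(w)\ne s$, and from the fact that $w$ is unrelated to $u$. Hence
$Q_{F_{w}}(t_{w})\ge1$ for each successful $w$. By (G1) for type (F5), the
final weights of the sets $F_{w}$ sum to at least
\[
\frac{m}{4M^{2}}-2m^{2/3}\ge\frac{m}{5M^{2}}.
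\]
Each of these weights is at most $M^{2}$, so at least $m/(5M^{4})$ of them are
nonzero. This is (B3), and Lemma \ref{lem:weighted} is proved.
\hfill$\blacksquare$

\section{Completing the Placement}\label{sec:finish}

We use a theorem of Haxell \cite{haxell}. Suppose that the vertices of a graph
of maximum degree at most $\Delta$ are partitioned into nonempty classes of
size at least $2\Delta$. Then some independent set contains one vertex from
each class.

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
Take the partial placement of Lemma \ref{lem:weighted}. Each cell has as many
late vertices as vacant nodes. Pair them arbitrarily within the cell.

For a pair $(u,s)$, each vertex $w$ given by (B3) defines an \emph{exchange}:
put $u$ on $\pi(w)$ and move $w$ to $s$. Its tracks are those of the two
disjoint sets $T(u,\pi(w))$ and $T(w,s)$, and none of them is full. Two
exchanges of different pairs \emph{clash} if they have the same $w$ or a common
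track.

An exchange is determined by its option $(u,\pi(w))$, in which $u$ is late. It
is also determined by its option $(w,s)$, in which $s$ is vacant. By (A5) and
(B2), a track therefore belongs to at most $4\gamma m$ exchanges. By (A5), a
vertex $w$ belongs to at most $2\gamma m$ exchanges. So an exchange clashes
with at most
\[
2K\cdot4\gamma m+2\gamma m\le10m/M^{5}
\]
others. Each pair has at least $m/(5M^{4})\ge20m/M^{5}$ exchanges. By Haxell's
theorem we can select one exchange for each pair, with no clashes.

Perform all the selected exchanges. Every vertex now occupies its own node,
within its cell. Each track gains at most one use, and full tracks gain none.
Thus \eqref{eq:goal} holds.
\end{IEEEproof}

\section{Lower Bounds}\label{sec:lower}

\subsection{A schedule that defeats every placement}

In this section, a \emph{pair} is an ordered pair of distinct nodes. Fix
$\kappa$ and $0<\alpha\le1/2$. A set $Z$ of pairs is \emph{rich} if, for every
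set of at most $2\kappa$ nodes, at least $\alpha N$ pairs of $Z$ have neither
endpoint in that set. We will specify certain sets of pairs, called
\emph{bins}, such that the messages of the pairs in a bin all meet.

\begin{lem}\label{lem:probe}
Suppose that every set of at least $0.9N^{2}$ pairs has a rich subset that lies
in one bin. Put
\[
\delta=\frac{(\alpha/400)^{\kappa+1}}{(\kappa+1)!},\qquad
k=\left\lceil\frac{200\kappa\ln N}{\delta}\right\rceil,
\]
and assume $k\le\sqrt{N}$. Then there is a schedule with $k$ steps such that
every placement maps $\kappa+1$ arcs of some step into one bin.
\end{lem}

\begin{IEEEproof}
Generate the steps in order. For each step, mark every possible arc
independently with probability $p=1/(200N)$. The step consists of those marked
arcs that share no vertex with another marked arc and belong to no earlier
step. This always gives a schedule.

Fix a placement, and use it to identify arcs with pairs. Condition on the
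earlier steps. We reveal the marks of the next step in up to
$\lfloor N/(100\kappa)\rfloor$ rounds. A node is \emph{dirty} if it belongs to
a pair already revealed to be marked. A pair is \emph{available} if it is
unrevealed, has no dirty endpoint, and belongs to no earlier step. We stop if
more than $N/50$ nodes are dirty. This requires more than $N/100$ marks, which
has probability at most $e^{-N/600}$ by Chernoff's bound.

In a round, choose an inclusion-minimal rich set $Z$ of available pairs within
one bin. Reveal $Z$. Then reveal all pairs that share a node with a marked pair
of $Z$. By minimality, some set of at most $2\kappa$ nodes meets all but
$\alpha N+1$ pairs of $Z$. So $|Z|\le4\kappa N+\alpha N+1\le5\kappa N$.

Such a set $Z$ exists in every round. Indeed, at most $0.04N^{2}$ pairs have a
dirty endpoint. Every other revealed pair belongs to an earlier set $Z$, and
these sets contain at most $0.05N^{2}$ pairs in total. The earlier steps
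contain at most $kN$ pairs. Hence at least $0.9N^{2}$ pairs are available.

By richness, a greedy count gives at least $(\alpha N)^{\kappa+1}/(\kappa+1)!$
subsets $Y\subseteq Z$ of $\kappa+1$ node-disjoint pairs. For each $Y$,
consider the event that its pairs are marked, and that all other unrevealed
pairs which lie in $Z$ or share a node with $Y$ are unmarked. These events are
disjoint. Each has conditional probability at least
\[
p^{\kappa+1}(1-p)^{9(\kappa+1)N}\ge(p/2)^{\kappa+1}.
\]
The nodes of $Y$ were not dirty, so on this event all of $Y$ belongs to the
step. Thus each round finds $\kappa+1$ arcs of the step in one bin with
conditional probability at least $\delta$.

The probability that the step has no such arcs is therefore at most
\[
\exp\bigl(-\delta\lfloor N/(100\kappa)\rfloor\bigr)+e^{-N/600}
\le\exp\bigl(-\delta N/(200\kappa)\bigr).
\]
Here we used $\delta N/(200\kappa)\ge\sqrt{N}$, which follows from
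$k\le\sqrt{N}$. The probability that this happens in all $k$ steps is at most
$N^{-N}$. There are only $N!<N^{N}$ placements, so some schedule defeats all of
them.
\end{IEEEproof}

\subsection{The dimension-order protocol}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}(a)]
At least $0.24N^{2}$ pairs $(x,y)$ have $x_{2}\le\lfloor n/2\rfloor<y_{2}$. The
message of such a pair crosses one of the $n^{d-1}$ links from second
coordinate $\lfloor n/2\rfloor$ to $\lfloor n/2\rfloor+1$, in one of its first
$2n$ hops. Form one bin for each such link and hop. This gives $2N$ bins.

Any set of at least $0.9N^{2}$ pairs contains at least $0.14N^{2}$ of these
pairs, so it has at least $0.07N$ pairs in one bin. The pairs of a bin have at
most $n$ sources and at most $N/n$ destinations, and no node is both. Since
$n\le N/n$, deleting $2\kappa$ nodes removes at most $2\kappa N/n=o(N)$ pairs
of the bin. So the richness hypothesis of Lemma \ref{lem:probe} holds with
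$\alpha=1/20$. The lemma uses
\[
k\le201\kappa\cdot8000^{\kappa+1}(\kappa+1)!\,\ln N\le(C\kappa)^{\kappa}\ln N
\]
steps. This is at most $N^{c+o(1)}\le\sqrt{N}$ in our range of $\kappa$.
\end{IEEEproof}

\subsection{Arbitrary oblivious protocols}

A protocol might try to avoid conflicts by letting routes meet only when they
share a source or a destination, since two such routes never occur in one step.
The next proof shows that most routes cannot behave like this for their whole
duration.

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}(b)]
Let the protocol have duration $D\le An$. Put
\[
J=\lceil40\kappa^{2}(3A)^{d}\rceil,\qquad\alpha=\frac{1}{10J}.
\]
Choose times $0=t_{0}\le t_{1}\le\cdots\le t_{J}=D$ with gaps at most
$\lceil An/J\rceil$. For $0<j<J$ and each node $v$, the bin $(j,v)$ consists of
the pairs with $X_{t_{j}}(x,y)=v$.

Suppose that a set $U$ of at least $0.9N^{2}$ pairs has no rich subset in any
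bin. Then each bin has a set $Y(j,v)$ of at most $2\kappa$ nodes which meets
all but at most $\alpha N$ of its pairs in $U$. Discard these exceptional
pairs. At most $JN\cdot\alpha N=0.1N^{2}$ pairs are discarded. Also put
$Y(0,v)=Y(J,v)=\{v\}$.

Let $(x,y)$ be a remaining pair, and write $v_{j}=X_{t_{j}}(x,y)$. Each set
$Y(j,v_{j})$ contains $x$ or $y$. The first contains $x$ and the last contains
$y$. So, for some $j<J$,
\[
x\in Y(j,v_{j})\qquad\text{and}\qquad y\in Y(j+1,v_{j+1}).
\]
There are $JN$ choices for $j$ and $v_{j}$. Given these, there are at most
$(2\lceil An/J\rceil+1)^{d}\le(3An/J)^{d}$ choices for $v_{j+1}$, since
$J=o(n)$. As $d\ge2$, the number of remaining pairs is at most
\[
JN\left(\frac{3An}{J}\right)^{d}(2\kappa)^{2}
\le\frac{4\kappa^{2}(3A)^{d}}{J}\,N^{2}\le0.1N^{2}.
\]
This contradicts $|U|\ge0.9N^{2}$.

Thus the richness hypothesis of Lemma \ref{lem:probe} holds, with $1/\alpha$ at
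most $\kappa^{2}$ times a constant that depends on $A$ and $d$. The lemma uses
$k\le(C_{A}\kappa)^{3\kappa}\ln N$ steps, and this is at most
$N^{3c+o(1)}\le\sqrt{N}$.
\end{IEEEproof}

\section{Scaling Rules}\label{sec:scaling}

\subsection{The optimal link load}

Let $\kappa^{*}(N,k)$ be the least integer such that every schedule with $k$
steps has a placement of at most this link load under the dimension-order
protocol. It is nondecreasing in $k$, because steps may be empty.

\begin{cor}
Let $k=k(N)\ge1$ and $q=k/\ln N$.

(i) If $k\le c\ln N$, then $\kappa^{*}(N,k)=1$ for large $N$.

(ii) $\kappa^{*}(N,k)$ is bounded if and only if $k=O(\log N)$.

(iii) If $q\to\infty$ and $k\le N^{c/2}$, then
$\kappa^{*}(N,k)=(1+o(1))\ln q/\ln\ln q$.
\end{cor}

\begin{IEEEproof}
Part (i) is Theorem \ref{thm:upper} with $\kappa=1$. Part (ii) follows from
Theorems \ref{thm:upper} and \ref{thm:lower}(a) with constant $\kappa$, since
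$(c\kappa)^{\kappa}\to\infty$. For (iii), fix $0<\epsilon<1/2$ and let
$\kappa_{\pm}=\lfloor(1\pm\epsilon)\ln q/\ln\ln q\rfloor$. For large $N$ both
values are in the permitted range, and
$(C\kappa_{-})^{\kappa_{-}}\le q\le(c\kappa_{+})^{\kappa_{+}}$. Hence
$\kappa_{-}<\kappa^{*}(N,k)\le\kappa_{+}$.
\end{IEEEproof}

In the range of (iii), the same calculation with Theorem \ref{thm:lower}(b)
applies to every oblivious protocol of duration $O(n)$. Some schedule with $k$
steps forces conflict size at least $(1/3-o(1))\ln q/\ln\ln q$ under every
placement. So the protocols of \cite{blake} are within a constant factor of the
best in this class.

\subsection{Graphs whose messages all start together}

In \cite{blake}, all messages of the communication graph start at time $0$.

\begin{cor}\label{cor:graph}
Let $N$ be large, and let a simple directed graph on $N$ vertices have
in-degrees and out-degrees at most $d_{\max}\le c\ln N$. Send all its messages
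together by the dimension-order protocol. Under some placement, every directed
link carries at most $d_{\max}$ messages at a time, and every node holds at
most $(2d+1)d_{\max}$.
\end{cor}

\begin{IEEEproof}
Apply K\"onig's edge-colouring theorem to the bipartite graph of sources and
destinations. It splits the arcs into $d_{\max}$ steps of a schedule. Theorem
\ref{thm:upper} gives a placement with link load one. Messages do not affect
each other's motion, so running the steps together adds their link loads and
their conflict sizes.
\end{IEEEproof}

The order is optimal, since a vertex of out-degree $d_{\max}$ must send at
least $d_{\max}/(2d)$ messages along one link in the first hop.

The LDPC scaling rule of \cite[Sec.~XII]{blake} charges $O(\log\log N)$ clock
cycles per hop for each message held by a node. For bounded degree, Corollary
\ref{cor:graph} reduces the number of such messages from $O(\log N)$ to $O(1)$.
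Keep the mesh nodes and implementation assumptions of that paper, including its
3D Circuit-Folding Assumption when $d=3$. One message-passing step then takes
$O(N^{1/d}\log\log N)$ clock cycles and $O(N^{1+1/d}\log^{2}N\log\log N)$
energy, for $d=2,3$. Both bounds are smaller than those of \cite{blake} by a
factor of $\log N$.

\subsection{Limitations}

Theorem \ref{thm:upper} requires different steps to have no arc in common. We
use this to prove (A3). An entire step may be repeated any number of times, as
in iterative decoding, but steps that partly overlap are not covered. Theorem
\ref{thm:lower}(b) concerns protocols that are fixed before the schedule is
chosen and that do not react to traffic. Finally, the results are asymptotic,
and our proofs require very large $N$.

\section{Conclusion}

For a graph of bounded degree, the logarithmic conflicts of the Graph Placement
Lemma can be replaced by bounded ones. The logarithm reappears as the number of
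arc-disjoint steps that one placement can be guaranteed to serve with bounded
conflicts. Beyond that threshold, and up to a small power of $N$, we have found
the optimal worst-case link load asymptotically. Several questions remain.
\begin{itemize}
\item Does Theorem \ref{thm:upper} hold when different steps may share some of
their arcs?
\item Is the largest number of steps that can always be made collision-free
asymptotic to a constant times $\ln N$? If so, what is the constant?
\item Can another oblivious protocol of duration $O(n)$ improve the leading
constant in the worst-case conflict size?
\end{itemize}

\end{document}
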